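\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{A Convexity Proof of Equilibrium Existence and Uniqueness in Multi-antenna Power Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit two power allocation games on the fading multi-antenna multiple access channel. In one, the receiver cancels interference successively, in a random order known to the users. In the other, it decodes each user separately. Belmega, Lasaulce, Debbah, Jungers and Dumont showed that each game has exactly one Nash equilibrium, by combining a matrix form of Rosen's diagonally strict concavity with a special trace inequality. We give a short, self-contained proof that needs neither. With successive cancellation, each rate is convex in the other users' covariances and the sum-rate is concave. Two equilibria are then ruled out by one chain of inequalities at their midpoint, and existence follows without a fixed-point theorem. With single-user decoding, the usual potential argument suffices. We discard decoding orders of probability zero, and assume finite second moments and a non-degeneracy condition on the channels. Both assumptions hold in the original setting of Gaussian fading with an everywhere positive density.
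\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns a multiple access channel (MAC) in which $K$ multi-antenna mobile stations transmit to a multi-antenna base station. There is no central control. Each user knows the channel statistics and selects transmit covariance matrices to maximize his own ergodic rate under a power budget. The base station applies either successive interference cancellation (SIC), in an order announced by a random public signal, or single-user decoding (SUD).

The main theorem of Belmega \emph{et al.} \cite{source} is that both resulting games have a unique Nash equilibrium (NE). For SIC this is their Theorem 3, together with Theorem 4 and the verification of its hypothesis. For SUD it is their Theorem 6. The hard part is uniqueness under SIC. For a fixed order, one could solve the game backwards from the user decoded last. For a random order this fails, because each user shares one budget among all the orders.

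The proof in \cite{source} takes existence from Rosen's theorem \cite{rosen}, which rests on Kakutani's fixed-point theorem. For uniqueness, it extends Rosen's diagonally strict concavity (DSC) criterion to matrix strategies through the Kuhn--Tucker conditions, computes the gradients of the rates, and applies a trace inequality together with its equality case. That inequality was proved for $K=2$ in \cite{bld}, and for all $K$ in \cite{bjl} by an induction based on two auxiliary trace lemmas. Furuichi and Lin \cite{furuichi} simplified and refined the case $K=2$. Later work on related games \cite{yerra1,yerra2} also goes through the Kuhn--Tucker conditions and the trace inequality.

Our starting point is that the SIC game has a classical structure: each utility is strictly concave in the player's own strategy and convex in the others' strategies, and the sum of the utilities is concave. Goodman \cite{goodman} gave these conditions as a test for DSC in smooth games. Closely related classes are the convex--concave games of \cite{flam} and the socially concave games of \cite{evendar}; see \cite{sandomirskiy} for a recent uniqueness result. The convexity of a Gaussian rate in the noise covariance is also known \cite{diggavi}. So is the potential argument that we use for SUD \cite{monderer,neyman}, including its application to the multi-antenna MAC \cite{yu,mertikopoulos}. We claim none of these ingredients, although we prove each in the form we need. Our contribution is the observation, which we have not seen elsewhere, that they settle the SIC game directly.

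The resulting proof differs from that of \cite{source,bjl} on three points: (i) the trace inequality, its induction and its equality case disappear, and the only matrix facts needed are the two convexity statements of Lemma \ref{lem:logdet}; (ii) there are no multipliers and no DSC condition, and the SIC utilities are never differentiated; (iii) no fixed-point theorem is used. The large-system approximations and the efficiency analysis of \cite{source} are separate matters, which we do not treat.

Sec. \ref{sec:model} gives the model. The SIC and SUD games are solved in Sec. \ref{sec:SIC} and Sec. \ref{sec:SUD}, and Sec. \ref{sec:conclusions} concludes. The two appendices are not needed for these proofs. Appendix \ref{app:zeros} extends the result to independent Gaussian channels with some zero variances, provided that no user's channel vanishes entirely. Appendix \ref{app:trace} recovers the trace inequality and the DSC condition.

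\section{System Model}
\label{sec:model}

Each user $k\in\{1,\dots,K\}$ has $n_t$ antennas and a power budget $n_t\ol{P}_k>0$. The base station has $n_r$ antennas and observes
\[
\ul{Y}=\sum_{k=1}^K \mb{H}_k\ul{X}_k+\ul{Z},
\]
where $\ul{Z}$ is complex Gaussian noise of covariance $\rho^{-1}\mb{I}$, with $\rho>0$. The receiver knows the matrices $\mb{H}_k$, whereas the users know only their law. We write $|\cdot|$ for the determinant and $\|\cdot\|$ for the Frobenius norm. Rates are in nats, which does not affect the equilibria. As in \cite{source}, equilibria are in pure strategies.

In \cite{source} the channels follow the unitary-independent-unitary model
\begin{equation}
\label{eq:uiu}
\mb{H}_k=\mb{V}_k\tilde{\mb{H}}_k\mb{W}_k^H .
\end{equation}
Here $\mb{V}_k$ and $\mb{W}_k$ are fixed unitary matrices, and $\tilde{\mb{H}}_k$ has independent centered complex Gaussian entries of variances $\sigma_k(i,j)/n_t$. The uniqueness proofs in \cite{source} take $(\mb{H}_1,\dots,\mb{H}_K)$ to have a positive density on all of $\mathbb{C}^{n_r\times Kn_t}$. We use only the following two consequences of this setting.

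\begin{itemize}
\item[(A1)] $\E\|\mb{H}_k\|^2<\infty$ for every $k$.
\item[(A2)] If the Hermitian matrices $\mb{\Delta}_1,\dots,\mb{\Delta}_K$ are not all zero, then $\sum_k\mb{H}_k\mb{\Delta}_k\mb{H}_k^H\neq0$ with positive probability.
\end{itemize}

Gaussian entries give (A1). To obtain (A2), suppose that $\mb{\Delta}_k\ne0$ and choose $\ul{v}$ with $\ul{v}^H\mb{\Delta}_k\ul{v}\ne0$. The sum in (A2) is nonzero at the point where every row of $\mb{H}_k$ equals $\ul{v}^H$ and the other channels vanish. It is therefore nonzero on a neighborhood of that point. This neighborhood has positive probability because the density is positive.

\section{Successive Interference Cancellation}
\label{sec:SIC}

The receiver draws a permutation $\pi$ with probability $p_\pi$, independently of the channels, and decodes user $k$ in position $\pi(k)$. Matrices attached to an order with $p_\pi=0$ would enter neither the utilities nor the constraints, so no uniqueness statement can cover them. Hence $\pi$ ranges throughout over the orders with $p_\pi>0$.

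User $k$ selects one covariance matrix per order, from the set
\[
\mc{A}_k^{\mathrm{SIC}}=\Big\{\mb{Q}_k=(\mb{Q}_k^{(\pi)})_\pi \ :\ \mb{Q}_k^{(\pi)}\succeq0,\ \ \sum_\pi p_\pi\Tr\,\mb{Q}_k^{(\pi)}\le n_t\ol{P}_k\Big\}.
\]
He suffers interference only from the users decoded after him. His normalized signal covariance and noise-plus-interference covariance are thus
\[
\mb{M}_k^{(\pi)}=\rho\,\mb{H}_k\mb{Q}_k^{(\pi)}\mb{H}_k^H,
\qquad
\mb{N}_k^{(\pi)}=\mb{I}+\sum_{\ell:\,\pi(\ell)>\pi(k)}\mb{M}_\ell^{(\pi)}.
\]
With $-k$ denoting the other users, his utility is
\begin{equation}
\label{eq:usic}
u_k^{\mathrm{SIC}}(\mb{Q}_k,\mb{Q}_{-k})=\sum_\pi p_\pi\,\E\Big[\ln\big|\mb{N}_k^{(\pi)}+\mb{M}_k^{(\pi)}\big|-\ln\big|\mb{N}_k^{(\pi)}\big|\Big].
\end{equation}

We first prove the general criterion, which is Goodman's \cite{goodman} without smoothness. The existence argument uses the Nikaid\^o--Isoda function \cite{nikaido} and a small step towards the best response, as in the relaxation method of \cite{uryasev}.

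\begin{theorem}
\label{thm:general}
Consider a $K$-player game with nonempty, compact, convex strategy sets in finite-dimensional spaces and continuous utilities $u_k$. Suppose that (i) each $u_k(x_k,x_{-k})$ is strictly concave in $x_k$; (ii) each $u_k(x_k,x_{-k})$ is convex in $x_{-k}$; (iii) the sum $U=\sum_k u_k$ is concave. Then the game has exactly one NE.
\end{theorem}

\begin{IEEEproof}
By compactness and (i), player $k$ has a single best response $b_k(x)$ to $x_{-k}$.

\emph{Uniqueness.} Suppose that $x\ne y$ are equilibria, and let $m=(x+y)/2$. Then
\begin{equation}
\label{eq:chain}
U(x)+U(y)\;>\;\sum_k\big[u_k(m_k,x_{-k})+u_k(m_k,y_{-k})\big]\;\ge\;2U(m)\;\ge\;U(x)+U(y),
\end{equation}
which is absurd. The first inequality holds because $x_k$ and $y_k$ are the only best responses to $x_{-k}$ and $y_{-k}$, and $m_k\ne x_k$ for some $k$. The second is (ii), and the third is (iii).

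\emph{Existence.} The map $b=(b_k)_k$ has a closed graph and takes values in a compact set, so it is continuous. Brouwer's theorem would now suffice, but it can be avoided. The function
\[
\Psi(x,y)=\sum_k u_k(y_k,x_{-k})-U(x)
\]
vanishes for $x=y$, and is convex in $x$ by (ii) and (iii). Let $x$ minimize the continuous function $G(x)=\Psi(x,b(x))=\max_y\Psi(x,y)$. Put $y=b(x)$ and $x^t=(1-t)x+ty$. For $0<t\le1$,
\[
G(x)\le\Psi(x^t,b(x^t))\le(1-t)\,G(x)+t\,\Psi(y,b(x^t)).
\]
Hence $G(x)\le\Psi(y,b(x^t))$, and the right side tends to $\Psi(y,y)=0$ as $t\to0$. But $G(x)$ is the sum of the nonnegative gains $u_k(b_k(x),x_{-k})-u_k(x)$. All these gains therefore vanish, and $x$ is an NE.
\end{IEEEproof}

To apply the criterion we need two known properties of the determinant (for the second, see \cite{diggavi}).

\begin{lemma}
\label{lem:logdet}
On the positive definite matrices, (a) $\mb{X}\mapsto\ln|\mb{X}|$ is strictly concave; (b) $\mb{N}\mapsto\ln|\mb{N}+\mb{M}|-\ln|\mb{N}|$ is convex for each fixed $\mb{M}\succeq0$.
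\end{lemma}

\begin{IEEEproof}
(a) Let $\mb{D}\neq0$ be Hermitian. The eigenvalues $\lambda_i$ of $\mb{X}^{-1/2}\mb{D}\mb{X}^{-1/2}$ are real and not all zero. Thus $\ln|\mb{X}+t\mb{D}|=\ln|\mb{X}|+\sum_i\ln(1+t\lambda_i)$ is strictly concave in $t$. Note also that its derivative at $t=0$ is $\sum_i\lambda_i=\Tr(\mb{X}^{-1}\mb{D})$.

(b) Write $\mb{M}=\sum_j\ul{v}_j\ul{v}_j^H$. Integrating the derivative just found gives
\[
\ln|\mb{N}+\mb{M}|-\ln|\mb{N}|=\sum_j\int_0^1\ul{v}_j^H(\mb{N}+t\mb{M})^{-1}\ul{v}_j\,\mathrm{d}t .
\]
Completing the square shows that $\ul{v}^H\mb{X}^{-1}\ul{v}=\max_{\ul{z}}\{2\,\mathrm{Re}(\ul{z}^H\ul{v})-\ul{z}^H\mb{X}\ul{z}\}$. This is a maximum of affine functions of $\mb{X}$, so each integrand is convex in $\mb{N}$.
\end{IEEEproof}

\begin{theorem}
\label{thm:sic}
\emph{[Existence and uniqueness under SIC]} Under (A1) and (A2), for any distribution of the decoding order, the game with strategy sets $\mc{A}_k^{\mathrm{SIC}}$ (indexed by the orders of positive probability) and utilities \eqref{eq:usic} has exactly one NE.
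\end{theorem}

\begin{IEEEproof}
The strategy sets are nonempty, closed and convex. They are bounded because $\|\mb{Q}_k^{(\pi)}\|\le\Tr\,\mb{Q}_k^{(\pi)}\le n_t\ol{P}_k/p_\pi$. Since $0\le\ln|\mb{I}+\mb{S}|\le\Tr\,\mb{S}$ for $\mb{S}\succeq0$, each logarithm in \eqref{eq:usic} is bounded by a fixed multiple of $\sum_\ell\|\mb{H}_\ell\|^2$. By (A1) and dominated convergence, the utilities are finite and continuous. We check the three conditions of Theorem \ref{thm:general}.

(i) The matrix $\mb{M}_k^{(\pi)}$ is linear in $\mb{Q}_k$, and $\mb{N}_k^{(\pi)}$ does not involve $\mb{Q}_k$. By (A2), two different strategies of user $k$ give, for some $\pi$, different matrices $\mb{M}_k^{(\pi)}$ with positive probability. So $u_k^{\mathrm{SIC}}$ is strictly concave in $\mb{Q}_k$ by Lemma \ref{lem:logdet}(a).

(ii) The matrix $\mb{N}_k^{(\pi)}$ is affine in $\mb{Q}_{-k}$, and $\mb{M}_k^{(\pi)}$ does not involve $\mb{Q}_{-k}$. So $u_k^{\mathrm{SIC}}$ is convex in $\mb{Q}_{-k}$ by Lemma \ref{lem:logdet}(b).

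(iii) For each order the rates telescope, which gives
\[
\sum_k u_k^{\mathrm{SIC}}(\mb{Q})=\sum_\pi p_\pi\,\E\ln\Big|\mb{I}+\sum_k\mb{M}_k^{(\pi)}\Big|.
\]
This is concave in $\mb{Q}$ by Lemma \ref{lem:logdet}(a).
\end{IEEEproof}

\section{Single User Decoding}
\label{sec:SUD}

Under SUD, user $k$ selects a single matrix from $\mc{A}_k^{\mathrm{SUD}}=\{\mb{Q}_k\succeq0:\Tr\,\mb{Q}_k\le n_t\ol{P}_k\}$, and all the other signals act as noise. Let
\[
\mb{X}(\mb{Q})=\mb{I}+\rho\sum_k\mb{H}_k\mb{Q}_k\mb{H}_k^H,
\qquad
\Phi(\mb{Q})=\E\ln|\mb{X}(\mb{Q})|.
\]
The utilities are
\begin{equation}
\label{eq:usud}
u_k^{\mathrm{SUD}}(\mb{Q}_k,\mb{Q}_{-k})=\Phi(\mb{Q}_k,\mb{Q}_{-k})-\Phi(0,\mb{Q}_{-k}).
\end{equation}
User $k$ has no influence on the last term, so every user is in effect maximizing $\Phi$. The standard argument for a smooth concave potential \cite{neyman,yu,mertikopoulos} then applies.

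\begin{theorem}
\label{thm:sud}
\emph{[Existence and uniqueness under SUD]} Under (A1) and (A2), the game with strategy sets $\mc{A}_k^{\mathrm{SUD}}$ and utilities \eqref{eq:usud} has exactly one NE, namely the maximizer of $\Phi$.
\end{theorem}

\begin{IEEEproof}
As before, the strategy sets are compact and convex, and $\Phi$ is continuous. By (A2) and Lemma \ref{lem:logdet}(a), $\Phi$ is strictly concave. It therefore has exactly one maximizer, which is an NE by \eqref{eq:usud}.

Conversely, let $\mb{Q}$ be an NE and let $\mb{Q}+\mb{\Delta}$ be any feasible profile. By concavity,
\[
\Phi(\mb{Q}+\mb{\Delta})-\Phi(\mb{Q})
\le\frac{\mathrm{d}}{\mathrm{d}t}\Phi(\mb{Q}+t\mb{\Delta})\Big|_{t=0^+}
=\sum_k\rho\,\E\,\Tr\big[\mb{X}(\mb{Q})^{-1}\mb{H}_k\mb{\Delta}_k\mb{H}_k^H\big].
\]
Differentiation under the expectation is justified by (A1), since $\mb{X}\succeq\mb{I}$ along the segment. The $k$th term is the right derivative of user $k$'s utility when he alone moves towards $\mb{Q}_k+\mb{\Delta}_k$, so it is at most zero. Thus $\mb{Q}$ maximizes $\Phi$.
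\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}

Under (A1) and (A2), best responses in the SIC game are unique, each rate is convex in the interference, and the rates add up to a concave function. These three facts give uniqueness of the equilibrium through the single line \eqref{eq:chain}, and they give existence as well. The budget that couples the decoding orders causes no difficulty, because only the convexity and compactness of the strategy sets are used. For the same reason, Theorems \ref{thm:sic} and \ref{thm:sud} remain valid when each user is confined to a nonempty closed convex subset of his strategy set. This includes the purely spatial and purely temporal policies compared in \cite{source}.

\appendices

\section{Variance Profiles with Zeros}
\label{app:zeros}

If some variances in \eqref{eq:uiu} vanish, the channels have no density and (A2) may fail. We show that both games still have exactly one NE, provided that the users' channels are independent and each user has at least one positive variance. The last condition cannot be dropped, since the strategy of a user with a zero channel affects no utility.

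The substitution $\mb{Q}\mapsto\mb{W}_k^H\mb{Q}\mb{W}_k$ preserves the strategy sets, so we may assume that $\mb{W}_k=\mb{I}$. Let $\mb{\Pi}_k$ be the projection onto the coordinates $j$ such that $\sigma_k(i,j)>0$ for some $i$. Then $\mb{H}_k=\mb{H}_k\mb{\Pi}_k$ almost surely. Replacing each covariance $\mb{Q}$ of user $k$ by $\mb{\Pi}_k\mb{Q}\mb{\Pi}_k$ is feasible and changes no utility.

If this replacement alters the strategy, it strictly lowers the power used, because a zero diagonal entry of a positive semidefinite matrix forces its row and column to vanish. The user can then add $\varepsilon\mb{\Pi}_k$ to each covariance, for small $\varepsilon>0$, and strictly raise his utility. So the replacement leaves every best response unchanged. It follows that the equilibria are exactly those of the game in which the null columns are deleted and the budgets are kept. Our proofs do not need the users to have equally many antennas, so it remains to check (A2) in this reduced game.

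Suppose that $\sum_k\mb{H}_k\mb{\Delta}_k\mb{H}_k^H=0$ almost surely. By continuity, this holds on the support of the channel law. By independence, the entries of positive variance take arbitrary complex values there. Setting all channels but the $k$th to zero gives $\tilde{\mb{H}}_k\mb{\Delta}_k\tilde{\mb{H}}_k^H=0$. Hence $\ul{h}\mb{\Delta}_k\ul{h}^H=0$, where $\ul{h}$ is the sum of the rows of $\tilde{\mb{H}}_k$. Every column has a free entry, so $\ul{h}$ is arbitrary and $\mb{\Delta}_k=0$.

\section{The Trace Inequality as a Consequence}
\label{app:trace}

Let $\mb{A}_1,\mb{B}_1\succ0$, and let $\mb{A}_i,\mb{B}_i\succeq0$ for $2\le i\le K$. Put $\mb{X}_i=\sum_{j\le i}\mb{A}_j$ and $\mb{Y}_i=\sum_{j\le i}\mb{B}_j$, with $\mb{X}_0=0$. The inequality of \cite{bjl}, in the form used in \cite[Lemma 1]{source}, is
\begin{equation}
\label{eq:trace}
\sum_{i=1}^K\Tr\big[(\mb{A}_i-\mb{B}_i)(\mb{Y}_i^{-1}-\mb{X}_i^{-1})\big]\ge0,
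\end{equation}
with equality only if $\mb{A}_i=\mb{B}_i$ for all $i$. To derive it, consider the smooth function
\begin{align*}
\Psi(\mb{A},\mb{B})&=\sum_{i=1}^K\big(\ln|\mb{X}_{i-1}+\mb{B}_i|-\ln|\mb{X}_i|\big)\\
&=\ln|\mb{B}_1|+\sum_{i=2}^K\big(\ln|\mb{X}_{i-1}+\mb{B}_i|-\ln|\mb{X}_{i-1}|\big)-\ln|\mb{X}_K|.
\end{align*}
By Lemma \ref{lem:logdet}, the first expression is strictly concave in $\mb{B}$ and the second is convex in $\mb{A}$. The function $\Psi(\mb{A},\cdot)$ vanishes at $\mb{A}$, where its gradient is $(\mb{X}_i^{-1})_i$. The function $\Psi(\cdot,\mb{B})$ vanishes at $\mb{B}$, where its gradient is $(-\mb{Y}_i^{-1})_i$. Comparing each function with its tangent plane yields
\[
\sum_i\Tr\big[\mb{Y}_i^{-1}(\mb{B}_i-\mb{A}_i)\big]\le\Psi(\mb{A},\mb{B})\le\sum_i\Tr\big[\mb{X}_i^{-1}(\mb{B}_i-\mb{A}_i)\big],
\]
and the second inequality is strict unless $\mb{A}=\mb{B}$. This proves \eqref{eq:trace} with its equality case.

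Finally, take two distinct SIC profiles. For each order, let $\mb{A}_i$ and $\mb{B}_i$ be their matrices $\mb{M}_k^{(\pi)}$, listed from the last user decoded to the first, with $\mb{I}$ added to $\mb{A}_1$ and $\mb{B}_1$. The DSC expression of \cite[Theorem 4]{source} is the average of the left side of \eqref{eq:trace} over the orders and the channels. Under (A1) and (A2) it is therefore strictly positive.

\end{document}
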